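# Beyond One Half for the Correlated Stochastic Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

In the correlated stochastic knapsack problem, each item has a random size and a reward that may depend on that size. Both are revealed only when the item is played, and the goal is to collect the largest expected reward within a budget $B$. Gupta, Krishnaswamy, Molinaro and Ravi gave a $1/8$-approximation. Ma improved this to $1/2-\epsilon$ and showed that his time-indexed LP can give no more. Both algorithms take time polynomial in $B$. Can one do better than $1/2$ without enlarging the knapsack?

We give a $(1-1/e-\epsilon)$-approximation in the same model, for every fixed $\epsilon>0$. We show that a near-optimal policy can be summarized by $O(\log B)$ bits per run. We then write an LP on the polynomial-size tree of these summaries, and round it while preserving its transition probabilities exactly.

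We also give a deterministic $(1/2-\epsilon)$-approximation whose running time is polynomial in $\log B$ and $1/\epsilon$. This algorithm works with or without cancellation.

## 1 Introduction

Most approximation algorithms for packing begin by rounding sizes. This is dangerous when rewards are correlated with sizes. An item that pays only when its size is $B-t$ is useful only if it starts by time $t$. A single knapsack can therefore contain sharp deadlines at each of $\log B$ scales, and an error of $\epsilon B$ can change the optimum by an unbounded factor.

Gupta, Krishnaswamy, Molinaro and Ravi [GKMR11] overcame this difficulty with a time-indexed LP and obtained the first constant-factor approximations. Ma [Ma18] reached $1/2-\epsilon$ with a tighter LP and proved a matching gap for it. To our knowledge, no better ratio has been published for a polynomial-time algorithm that respects the budget. This is so even when $B$ is given in unary and rewards are independent of sizes.

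### 1.1 Results

Our main result is a $(1-1/e-\epsilon)$-approximation for the correlated stochastic knapsack problem without cancellation (Theorem 2.8). For fixed $\epsilon$, it runs in time polynomial in the input size and $B$.

Our second result concerns budgets written in binary, where Ma's algorithm is not polynomial. We obtain $1/2-\epsilon$ in this model, also when items may be canceled (Theorem 3.3). Table 1 compares these ratios with the best earlier ones that we know for correlated rewards.

| Budget | Cancellation | [GKMR11] | Best earlier ratio | This paper |
|---|---|---|---|---|
| unary | no | $1/8$ | $1/2-\epsilon$ [Ma18] | $1-1/e-\epsilon\approx 0.632$ |
| binary | no | $1/16$ | $1/16$ | $1/2-\epsilon$ |
| binary | yes | $1/32$ | $1/32$ | $1/2-\epsilon$ |

*Table 1: Approximation ratios. The entry $1/32$ combines the two $1/16$-approximations in the appendices of [GKMR11].*

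These results improve the knapsack theorems of [GKMR11]. We claim no improvement for bandits with preemption.

### 1.2 Why Earlier Relaxations Stop at One Half, and Our Techniques

The obstacle is visible in an example of Ma. Let $B=N+1$. Item 1 has size $B$ and reward $1$ with probability $1-1/N$, and otherwise has size $1$ and reward $0$. Item 2 has size $1$ and reward $1$. No policy earns more than $1$. A time-indexed LP earns $2-1/N$: it starts item 1 at once, and starts item 2 to extent $1/N$ at each of the next $N$ times. In effect it plays item 2 $N$ times on an event of probability $1/N$.

**Conditioning on the history.** We require each item to be played at most once in expectation, conditioned on the history. There are too many histories to list, so we compress them. Dropping an $\epsilon$ fraction of the optimal policy's items creates spare room, which grows as the run proceeds and lets us record sizes more and more coarsely. An entire run then fits into $O(\log B)$ bits.

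**Rounding.** If requests for an item were sampled independently, the first request could be followed by one more in expectation, and we would again lose a factor of $2$. We instead raise the probability of requesting an item that is still unplayed. The difficulty is that observed sizes reveal which items have been played. We confine this information to a few plays, called *ticks*. An item that is likely to tick leaves a short hash when it does, and the LP may not use that item again.

**Binary budgets.** The second algorithm uses no LP. It extends the local-ratio method for interval scheduling to random durations.

### 1.3 Roadmap

Section 2 constructs the tree of compressed histories, writes the LP, and rounds it. Section 3 treats binary budgets and cancellation. Two estimates used in Section 2 are proved in Appendix A.

### 1.4 Related Work

Dean, Goemans and Vondrák [DGV08] began the study of approximation for adaptive stochastic knapsack. For rewards independent of sizes, Bhalgat [Bha11] obtained $1/2-\epsilon$, and Li and Yuan [LY13] did so with cancellation. Barak and Talgam-Cohen [BT26] give a recent account. With budget $(1+\epsilon)B$, the ratio $1-\epsilon$ is attainable [BGK11, LY13]. For non-martingale bandits with preemption, Ma [Ma18] improved the ratio $1/48$ of [GKMR11] to $4/27$.

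Several of our tools have earlier sources.

- The random rounding of tiny sizes follows [BGK11, LY13], and the hashes are a form of color coding [AYZ95].
- Our subtree constraints resemble those for group Steiner trees [GKR00].
- Dividing by the probability of availability is used in [Ala14, Ma18].
- The potential in Lemma 2.6 is suggested by the classical exponential bound for increasing processes whose expected future growth is bounded [Gar73].
- The stack algorithm in Section 3, including its threshold, adapts [BD00, BBF+01]. Related additive lower bounds on value functions appear in [RST20].

Our proofs do not rely on results from these papers.

## 2 The Correlated Knapsack without Cancellation

### 2.1 Definitions and Notation

There are $n$ items with independent sizes $S_i\in\{1,\dots,B\}$. Item $i$ has size $s$ with probability $\pi_{i,s}$, and then pays $R_{i,s}\ge0$ if it fits. A policy plays items one at a time, each at most once, and observes their sizes. For real $t\ge 0$, put

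$$\mathsf{ER}_i(t)=\sum_{s\le B-\lfloor t\rfloor}\pi_{i,s}R_{i,s}.$$

This function is non-increasing. The value of a policy is the expected sum of $\mathsf{ER}_i(t)$ over its plays, where $t$ is the space occupied when $i$ starts. We let policies continue after an overflow, since such plays earn nothing. Let $\mathsf{Opt}$ be the optimal value.

We will use the following **restart bound**: after any history, the expected reward that a policy has yet to collect is at most $\mathsf{Opt}$. Indeed, the rest of the policy could be run from an empty knapsack and would earn at least as much there.

Let $\epsilon\le1/16$ be a power of $1/2$, and set

$$K=4/\epsilon^2,\qquad \eta=\epsilon/(16K),\qquad b=\log_2(2/\epsilon),\qquad L=\lceil\log_2B\rceil .$$

### 2.2 The Tree of Compressed Histories

The tree depends on a random *seed* with two independent parts. The first is a number $\gamma$, uniform in $\{\eta^{2j+1}:1\le j\le\eta^{-2}\}$, so that $\gamma\le\eta^3$. The second is an independent uniform bit string $h_i$ for each item. We treat these strings as infinite, although only short prefixes are read.

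**Ticks.** The *unit* of level $\ell\in\{0,\dots,L\}$ is $\rho_\ell=\gamma2^\ell$. A play of size $s$ at level $\ell$ is *tiny* if $s\le\eta\rho_\ell$. A tiny play *ticks* with probability $s/\rho_\ell$, using a fresh coin. Every other play ticks with certainty.

Let $w_i(\ell)$ be the probability that a play of $i$ at level $\ell$ ticks. It is non-increasing in $\ell$. Item $i$ is *heavy* at level $\ell$ if $w_i(\ell)\ge\epsilon$. If it is heavy at some level, its *class* $\kappa_i$ is the largest such level.

**Nodes.** A node is a finite sequence of labels, and the root is the empty sequence. We write $v'\preceq v$ if $v'$ is a prefix of $v$, possibly equal to $v$. The level $\ell(v)$ is the number of labels $\uparrow$ in $v$, and $\rho(v)=\rho_{\ell(v)}$. Two kinds of label can be appended to $v$.

- The label $\uparrow$ is available if $\ell(v)<L$.
- A tick of item $i$ with size $s$ produces the label $(k,\mathit{tag})$, where $k=\lceil s/(\eta\rho(v))\rceil$. Its *recorded size* is $k\eta\rho(v)\ge s$.

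If $i$ is not heavy at level $\ell(v)$, the tag is empty. Otherwise it consists of $\kappa_i$ and the first $b+d$ bits of $h_i$, where $d$ is the number of tags of class $\kappa_i$ already in $v$.

Let $P_{i,v}(o)$ be the probability that a play of $i$ at $v$ ticks with label $o$. Thus $\sum_oP_{i,v}(o)=w_i(\ell(v))$.

Item $i$ is *blocked* at $v$ if $v$ contains a tag of class $\kappa_i$ whose string is a prefix of $h_i$. In particular, an item that ticks while heavy is blocked from then on.

**Clocks.** Put $\Sigma_v=\sum_{v'\preceq v}\rho(v')$. The *clock* of $v$ is

$$T_v=(\text{sum of the recorded sizes in }v)+(1+4\eta)\Sigma_v+\rho(v)/\eta^2 .$$

The last two terms allow for plays that do not tick. Clocks increase along every path.

**Costs.** The label $\uparrow$ costs $2$. A label $(k,\mathit{tag})$ appended at level $\ell$ costs $4+2\log_2k$. If its tag has class $\kappa$ and $b+d$ bits, it costs an additional $(\kappa-\ell+1)+(b+d)$. The cost of a node is the total cost of its labels.

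Let $\mathcal T$ be the tree of nodes of cost at most $\Lambda=C(L+1)/\epsilon$, where $C=C(\epsilon)$ is the integer from Claim 2.4 below.

**Lemma 2.1.** *The tree $\mathcal T$ has at most $2^{\Lambda+1}$ nodes. For fixed $\epsilon$, this is polynomial in $B$.*

**Proof.** Consider the labels that can be appended to a given node, and weigh each by $2^{-\mathrm{cost}}$. The label $\uparrow$ has weight $1/4$. The tick labels have total weight at most

$$\frac1{16}\sum_{k\ge1}k^{-2}\Big(1+\sum_{\kappa\ge\ell}2^{-(\kappa-\ell+1)}\Big)\le\frac14 .$$

Hence the nodes at depth $j$ have total weight at most $2^{-j}$, and all nodes together have weight at most $2$. Each node of $\mathcal T$ has weight at least $2^{-\Lambda}$. ∎

Each node has at most $nB+1$ children, so $\mathcal T$ can be built in polynomial time.

### 2.3 LP Relaxation

Fix the seed. The variable $y_v$ represents the probability of reaching $v\in\mathcal T$, and $x_{i,v}$ represents the probability of playing $i$ there. We read $y_{v\uparrow}$ as $0$ if $v{\uparrow}\notin\mathcal T$.

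$$
\begin{aligned}
\max\quad&\sum_{i,v}\mathsf{ER}_i(T_v)\,x_{i,v}\\
&y_{\mathrm{root}}=1,\qquad x,y\ge0,&&&&(1)\\
&y_{vo}=\sum_iP_{i,v}(o)\,x_{i,v}&&\text{for tick labels }o\text{ with }vo\in\mathcal T,&&(2)\\
&y_{v\uparrow}+\sum_iw_i(\ell(v))\,x_{i,v}\le y_v&&\text{for all }v,&&(3)\\
&\sum_{v'\succeq v}x_{i,v'}\le y_v&&\text{for all }i,v,&&(4)\\
&x_{i,v}=0&&\text{if }i\text{ is blocked at }v.&&(5)
\end{aligned}
$$

Let $\mathsf{LPOpt}$ be the optimal value. Constraint (4) rules out the repeated use of item 2 in the example of Section 1.2.

**Lemma 2.2.** *Over the choice of the seed, $\mathbb E[\mathsf{LPOpt}]\ge(1-5\epsilon)\mathsf{Opt}$.*

**Proof.** Fix a deterministic optimal policy that stops once the knapsack is full. Its *run* consists of items $i_1,i_2,\dots$ with sizes $s_1,s_2,\dots$ and start times $t_q=\sum_{p<q}s_p<B$. Let $\ell_q$ be the least $\ell\ge0$ such that

$$\sum_{p<q}\min(s_p,2^\ell)<K2^\ell. \tag{6}$$

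Dividing by $2^\ell$ shows that (6) holds for every $\ell\ge\ell_q$. The levels $\ell_q$ are non-decreasing in $q$ and are at most $L$. Applying (6) to the last play with $\ell_q\le \ell$ gives

$$\sum_{p:\ \ell_p\le\ell}\min(s_p,2^\ell)\le(K+1)2^\ell\qquad\text{for every }\ell. \tag{7}$$

We move a pointer down the tree alongside the run, ignoring the cost limit for now. The pointer has no effect on the run. For play $q$ it does the following.

1. It appends $\uparrow$ until its level is $\ell_q$. Call the resulting node $v_q$.
2. It *drops* the play with probability $\epsilon$, independently of everything else.
3. If the play is not dropped and $i_q$ is not blocked at $v_q$, the play is *recorded at* $v_q$. If a recorded play ticks, the pointer appends its label.

The next two claims are proved in Appendix A.

**Claim 2.3.** *Condition on the entire run, and fix one of its plays $q$. With probability at least $1-4\epsilon$, this play is recorded and $T_{v_q}<t_q+1$.*

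**Claim 2.4.** *There is an integer $C$, depending only on $\epsilon$, such that the expected cost of the pointer's final node is at most $C(L+1)$.*

Given the seed, let $y_v$ be the probability that the pointer visits $v$. Let $x_{i,v}$ be the probability that $i$ is recorded at $v$. Constraints (1) and (5) are immediate. Whether $i$ is recorded at $v$ is decided before its size and tick coin are drawn, which gives (2). The pointer leaves $v$ at most once, which gives (3). An item is recorded at most once, and it can be recorded in the subtree of $v$ only if $v$ is visited. This gives (4).

The solution is therefore feasible. Since $t_q$ is an integer, $T_{v_q}<t_q+1$ implies $\mathsf{ER}_{i_q}(T_{v_q})\ge\mathsf{ER}_{i_q}(t_q)$. Claim 2.3 now yields

$$\mathbb E[\mathsf{LPOpt}]\ge(1-4\epsilon)\mathsf{Opt}-\mathbb E\sum_{q:\ v_q\notin\mathcal T}\mathsf{ER}_{i_q}(t_q).$$

By Claim 2.4 and Markov's inequality, the pointer leaves $\mathcal T$ with probability at most $\epsilon$. Whether $q$ is the first index with $v_q\notin\mathcal T$ is known before $s_q$ is drawn. By the restart bound, the subtracted term is at most $\epsilon\,\mathsf{Opt}$. ∎

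### 2.4 The Rounding Algorithm

Fix the seed and an optimal LP solution $(x,y)$. For $y_v>0$, put

$$\lambda_{i,v}=x_{i,v}/y_v,\qquad \sigma=\eta/(n+1).$$

Constraint (4) gives $\lambda_{i,v}\le1$. Let $e_v\ge0$ be the slack in constraint (3).

The algorithm walks down $\mathcal T$ and maintains a number $u_i$ for each item. To *simulate* a play means to draw an independent size and tick coin without placing anything in the knapsack.

> **Algorithm TreeWalk.** Start at $v=\mathrm{root}$ with all $u_i=1$. In each *step*, draw an index $i$ uniformly from $\{0,1,\dots,n\}$.
>
> 1. If $i=0$, move to $v{\uparrow}$ with probability $\eta y_{v\uparrow}/y_v$, stop with probability $\eta e_v/y_v$, and otherwise stay.
> 2. If $i\ge1$, let $\alpha=\eta\lambda_{i,v}$ and $w=w_i(\ell(v))$. Do nothing if $\alpha=0$.
>    - *(Real mode: $0<\alpha\le u_i$.)* If $i$ is unplayed, play it with probability $\alpha/u_i$. If a play occurs and ticks, set $u_i\leftarrow0$. In every other case, including when no play occurs, set $u_i\leftarrow(u_i-\alpha)/(1-\alpha w)$.
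>    - *(Simulated mode: $\alpha>u_i$.)* Simulate a play of $i$ with probability $\alpha$.
> 3. If a real or simulated play ticked with label $o$, move to $vo$. Stop if $vo\notin\mathcal T$.

The *transcript* $\mathcal F$ lists the index and the resulting move, if any, of every step so far. It determines $v$ and all the $u_i$. It does not show whether a play occurred in a step without a tick. The *hidden state* of an item says whether it has really been played and, if so, with what size.

**Lemma 2.5.** *Given the transcript, the hidden states are independent, and item $i$ is unplayed with probability $u_i$. Given the transcript, a step at $v$ moves to a child $v'\in\mathcal T$ with probability $\sigma y_{v'}/y_v$, and stays at $v$ with probability $1-\sigma$.*

**Proof.** We use induction on the steps. A step with index $i$ reads and changes no hidden state except that of $i$. Its entry in the transcript depends only on that state, the old transcript and fresh randomness. Hence conditional independence is preserved, and the conditional laws of the other items do not change.

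In real mode, a play occurs with probability $u_i\cdot\alpha/u_i=\alpha$. After a tick, the item has certainly been played. The probability of no tick is $1-\alpha w$. This event contains the event that $i$ remains unplayed, which has probability $u_i-\alpha$. So the update of $u_i$ is Bayes' rule. In simulated mode, the step is independent of all hidden states.

In both modes, label $o$ appears with probability $\alpha P_{i,v}(o)$. Averaging over the index and using (2) and (3) gives the transition probabilities. ∎

Thus the walk visits $v$ with probability $y_v$, and the expected number of steps it makes at $v$ is $y_v/\sigma$. We next show that enough of its plays are real.

**Lemma 2.6.** *Let $\mathcal U\subseteq\mathcal T$ be closed under taking ancestors. Item $i$ is really played at a node of $\mathcal U$ with probability at least*

$$(1-1/e-2\epsilon)\sum_{v\in\mathcal U}x_{i,v}.$$

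**Proof.** For nodes with $y_v>0$, define

$$Y_v=\frac1{y_v}\sum_{v'\succeq v,\ v'\in\mathcal U}x_{i,v'}.$$

By (4), $0\le Y_v\le1$. Also $Y_v=0$ outside $\mathcal U$. Let $Y$ be this value at the current node, with $Y=0$ after stopping. We use the potential

$$\Phi=Y\phi(u_i),\qquad\text{where }\phi(u)=1-e^{-u}.$$

Condition on a transcript ending at $v\in\mathcal U$. Write $u=u_i$, $\lambda=\lambda_{i,v}$ and $\alpha=\eta\lambda$, and let primes denote values after the next step. Lemma 2.5 gives

$$\mathbb E[Y']=(1-\sigma)Y_v+\sigma(Y_v-\lambda)=Y_v-\sigma\lambda.$$

Consequently,

$$\mathbb E[\Phi-\Phi']=\sigma\lambda\,\phi(u)+\mathbb E\big[Y'(\phi(u)-\phi(u'))\big]. \tag{8}$$

Let $g$ be the conditional probability that this step really plays $i$. We claim that

$$\mathbb E[\Phi-\Phi']\le g+2\epsilon\sigma\lambda. \tag{9}$$

This is clear if $\alpha=0$. If $\alpha>u$, then $u'=u$ and $\phi(u)\le u<\eta$, so (9) follows from (8).

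Suppose that $0<\alpha\le u$. Then $g=\alpha/(n+1)=\sigma\lambda$. The value $u$ changes only if index $i$ is drawn. Conditioned on that index, the last term of (8) has the following contributions.

- If $i$ is heavy and ticks, it is blocked throughout the new subtree. Then $Y'=0$ by (5), and the contribution is zero.
- If $i$ is not heavy, it ticks with probability at most $\epsilon\alpha$. Its ticks contribute at most $\epsilon\alpha$.
- If there is no tick, then $u'\ge u-\alpha$. Since $0\le Y'\le1$, the contribution is at most $e^{-u}(e^\alpha-1)\le\alpha(e^{-u}+\eta)$.

Index $i$ has probability $1/(n+1)$, so (8) is at most

$$\sigma\lambda\big(\phi(u)+e^{-u}+\eta+\epsilon\big)\le\sigma\lambda(1+2\epsilon).$$

This proves (9).

Let $X=\sum_{v\in\mathcal U}x_{i,v}$. The potential starts at $(1-1/e)X$, and it is zero once the walk stops or leaves $\mathcal U$. The number of steps has finite expectation, and the expected sum of $\sigma\lambda_{i,v}$ over the steps in $\mathcal U$ is $X$. Summing (9) over these steps proves the lemma. ∎

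Call a step at $v$ *late* if more than $T_v$ space is occupied when it begins. The LP may place its reward on very unlikely nodes, so we need a bound on lateness at every node separately.

**Lemma 2.7.** *For all $i$ and $v$, the probability that $i$ is really played in a late step at $v$ is at most $\epsilon x_{i,v}$.*

**Proof.** Assume $y_v>0$, and write $\rho=\rho(v)$ and $\Sigma=\Sigma_v$. Let $D_j$ be the size of item $j$ if it has really been played without ticking, and let $D_j=0$ otherwise. Put $D=\sum_jD_j$. The recorded sizes cover all real plays that ticked. A late step at $v$ therefore has

$$D>(1+3\eta)\Sigma+a,\qquad\text{where }a=\eta\Sigma+\rho/\eta^2. \tag{10}$$

*The conditional mean of $D$.* Let $m_j=\mathbb E[D_j\mid\mathcal F]$ and $m=\sum_jm_j$. Only a real-mode step with index $j$ can change $m_j$. Consider such a step at a node $v'$, with parameters $\alpha$ and $w$. A tick sets $m_j$ to zero. Otherwise its new value is

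$$\frac{m_j+\alpha\mu}{1-\alpha w},\qquad\text{where }\mu=\mathbb E[S_j\mathbf 1_{\text{no tick}}].$$

Only tiny plays can fail to tick, and a tiny play ticks with probability $S_j/\rho(v')$. Hence $\mu\le\rho(v')w$. Since units never decrease, we also have $m_j\le\eta\rho(v')$. The increase in $m_j$ is thus at most

$$\frac{1+\eta}{1-\eta}\,\rho(v')\alpha w\le(1+3\eta)\rho(v')\alpha w.$$

Call a step *idle* if the walk stays at its node. Let $H_{v'}$ be the sum of $\alpha w$ over the idle steps made so far at $v'$, where index $0$ contributes zero. At the beginning of any step at $v$, we have

$$m\le(1+3\eta)H,\qquad\text{where }H=\sum_{v'\preceq v}\rho(v')H_{v'}. \tag{11}$$

*A typical step at $v$.* For an event $A$ concerning the beginning of a step, define the probability measure

$$\Pr\nolimits_v[A]=\frac{\sigma}{y_v}\sum_{z\ge1}\Pr[\text{step }z\text{ begins at }v\text{ and }A\text{ holds then}].$$

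By Lemma 2.5, the probability of a transcript ending at $v$ factors over the nodes $v'\preceq v$, and the ratios of the $y$-values multiply to $y_v$. So under $\Pr_v$, the sequences of idle steps at these nodes are independent. Each has a length $G$ with $\Pr_v[G=k]=\sigma(1-\sigma)^k$, and given $G$ its steps are i.i.d. The law of the hidden states given the transcript is unchanged.

Let $\zeta\le\eta$ be the contribution of one idle step to $H_{v'}$. By (3),

$$\mathbb E_v[\zeta]\le\frac{\sigma}{1-\sigma}\sum_j\lambda_{j,v'}w_j(\ell(v'))\le\frac\sigma{1-\sigma}=\frac1{\mathbb E_v[G]}.$$

Since $\mathbb E_v[G(G-1)]=2\,\mathbb E_v[G]^2$, we obtain $\mathbb E_v[H_{v'}]\le1$ and $\mathbb E_v[H_{v'}^2]\le\eta+2\le3$. Therefore

$$\mathbb E_v[H]\le\Sigma,\qquad\operatorname{Var}_v(H)\le3\rho\Sigma.$$

Given the transcript, the $D_j$ are independent and lie in $[0,\eta\rho]$. Together with (11), this gives

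$$\mathbb E_v[(D-m)^2]\le\eta\rho\,\mathbb E_v[m]\le\rho\Sigma.$$

If (10) holds, then (11) forces $D-m>a/2$ or $H-\Sigma>a/4$. The AM–GM inequality gives $a^2\ge4\rho\Sigma/\eta$. By Chebyshev's inequality,

$$\Pr\nolimits_v[(10)\text{ holds}]\le\frac{4\rho\Sigma+48\rho\Sigma}{a^2}\le13\eta\le\epsilon .$$

*The play of $i$.* Given the transcript, the step really plays $i$ with probability at most $\sigma\lambda_{i,v}$. This event is independent of $(D_j)_{j\ne i}$, and it requires $D_i=0$ beforehand. So the conditional probability that it occurs in a late step is at most $\sigma\lambda_{i,v}\Pr[(10)\mid\mathcal F]$. Summing over the steps at $v$ gives at most $\sigma\lambda_{i,v}\cdot(y_v/\sigma)\cdot\epsilon=\epsilon x_{i,v}$. ∎

**Theorem 2.8.** *For every fixed $\epsilon>0$, the correlated stochastic knapsack problem without cancellation has a randomized policy with expected reward at least $(1-1/e-\epsilon)\mathsf{Opt}$. The policy uses the original budget $B$. It can be computed and executed in time polynomial in the input size and $B$.*

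**Proof.** Draw the seed, solve the LP, and run TreeWalk. For each item $i$ and each $\theta\ge0$, the set $\{v:\mathsf{ER}_i(T_v)>\theta\}$ is closed under taking ancestors. Apply Lemma 2.6 to these sets, integrate over $\theta$, and sum over $i$. Given the seed, this yields

$$\mathbb E\sum_{i\text{ really played at }v}\mathsf{ER}_i(T_v)\ge(1-1/e-2\epsilon)\mathsf{LPOpt}.$$

By Lemma 2.7, late steps contribute at most $\epsilon\,\mathsf{LPOpt}$ to the left side. Every other real play has expected reward at least $\mathsf{ER}_i(T_v)$. By Lemma 2.2, the policy earns at least

$$(1-1/e-3\epsilon)(1-5\epsilon)\mathsf{Opt}\ge(1-1/e-7\epsilon)\mathsf{Opt}.$$

The LP has polynomial size by Lemma 2.1. The tree has depth at most $\Lambda$, so the expected number of steps is at most $(\Lambda+1)/\sigma$. Stop the walk after $(\Lambda+1)/(\sigma\epsilon)$ steps. By Markov's inequality and the restart bound, this loses at most $\epsilon\,\mathsf{Opt}$. Each update of $u_i$ is affine with coefficients of polynomial bit length, so all numbers keep polynomial length. Rescaling $\epsilon$ completes the proof. ∎

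## 3 Binary Budgets and Cancellations

Now $B$ is written in binary, and each item is given as a list of triples $(s,\pi_{i,s},R_{i,s})$. A running item may be canceled, in which case it pays nothing and cannot be resumed. While an item runs, the policy learns only that it has not finished. Its cancellation time can therefore be chosen when it starts.

An *option* is a pair $a=(i,c)$ with $c$ in the support of $S_i$. Its duration and expected reward are

$$D_a=\min(S_i,c),\qquad \mathsf{ER}_a(t)=\sum_{s\le\min(c,\,B-t)}\pi_{i,s}R_{i,s}.$$

If cancellation is forbidden, we keep only the largest $c$ for each item. In this section $\mathsf{Opt}$ is the optimum of the variant being considered. With $R^*=\max_a\mathsf{ER}_a(0)$, we have $R^*\le\mathsf{Opt}\le nR^*$. Assume $R^*>0$, and put $\delta=\epsilon R^*/n$.

The algorithm builds a stack of entries $(a,t)$, where $t\in\{0,\dots,B\}$. For the current stack, let $V_j(t)$ be $\delta$ times the number of entries of item $j$ whose time is at least $t$. Let $W(t)=\sum_jV_j(t)$. These functions are non-increasing. The *surplus* of an option $a$ of item $i$ at time $t$ is

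$$g(a,t)=\mathsf{ER}_a(t)-V_i(t)-\sum_{j\ne i}\mathbb E\big[V_j(t)-V_j(t+D_a)\big].$$

> **Algorithm Stack.**
>
> 1. Start with an empty stack. While some pair has $g(a,t)\ge\delta$, push such a pair with the largest $t$.
> 2. Scan the stack from top to bottom. At entry $(a,t)$, play option $a$ if its item is unplayed and at most $t$ space is occupied.

A push at time $t$ changes no surplus at a later time. The pushed times are therefore non-increasing.

**Lemma 3.1.** *Consider the stack at any point of Step 1. If it is scanned starting with unplayed set $U$ and occupied space $\tau$, the expected reward is at least $\sum_{j\in U}V_j(\tau)$.*

**Proof.** We use induction on the height, the empty stack being trivial. Let $(a,t)$ be the top entry and $i$ its item. Let the functions $V_j$ refer to the stack below this entry.

If $i\notin U$ or $\tau>t$, the entry is skipped, and it adds nothing to the claimed bound. Otherwise, the induction hypothesis and monotonicity show that the reward is at least

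$$\mathsf{ER}_a(t)+\sum_{j\in U\setminus\{i\}}\mathbb E[V_j(t+D_a)]\ \ge\ \delta+\sum_{j\in U}V_j(t).$$

The inequality holds because the entry had surplus at least $\delta$, and the terms $V_j(t)-V_j(t+D_a)$ with $j\notin U$ are nonnegative. All lower entries have times at least $t$, so $V_j(t)=V_j(\tau)$. The right side is thus the claimed bound for the whole stack. ∎

**Lemma 3.2.** *When Step 1 ends, $\mathsf{Opt}\le2W(0)+n\delta$.*

**Proof.** Every surplus is now below $\delta$. Hence, for each option $a$ of item $i$ and each start time $t$,

$$\mathsf{ER}_a(t)\le\delta+V_i(0)+\mathbb E[W(t)-W(t+D_a)].$$

The same bound holds for a cancellation time outside the support. Rounding that time down to the support preserves the reward and can only shorten the duration. If there is no smaller support point, the reward is zero.

Sum the bound over the plays of an optimal policy and take expectations. Each item is played at most once, so the first two terms contribute at most $n\delta+W(0)$. The plays occupy disjoint intervals and $W$ is non-increasing, so the last term contributes at most $W(0)$. ∎

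**Theorem 3.3.** *With or without cancellation, Algorithm Stack earns at least $\frac{1-\epsilon}2\,\mathsf{Opt}$ in expectation. It is deterministic and runs in time polynomial in the binary input length and $1/\epsilon$.*

**Proof.** Lemma 3.1 gives $W(0)\le\mathsf{Opt}\le nR^*$ throughout Step 1. Each push increases $W(0)$ by $\delta$, so there are at most $n^2/\epsilon$ pushes.

For an option $a$ of item $i$, we can have $g(a,t)\ne g(a,t+1)$ only if $t$ has the form $B-s$, $t'$ or $t'-s$. Here $s$ is in the support of $S_i$ and $t'$ is a time on the stack. Since $g(a,B)\le0$, the largest $t$ with $g(a,t)\ge\delta$ is among these polynomially many values. Each push thus takes polynomial time.

By Lemmas 3.1 and 3.2, the reward is at least $W(0)\ge(\mathsf{Opt}-\epsilon R^*)/2\ge\frac{1-\epsilon}{2}\,\mathsf{Opt}$. ∎

## 4 Concluding Remarks

The factor $1/2$ for the correlated stochastic knapsack can be beaten in polynomial time when the budget is unary, and can be approached when it is binary. We have not optimized the running time in Theorem 2.8, where the exponent of $B$ is exponential in a polynomial of $1/\epsilon$. We do not claim that $1-1/e$ is the best possible ratio.

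The proof of Theorem 2.8 uses the fact that an earlier request for an item is worth at least as much as a later one. This can fail with cancellation, because a later request may let the item run longer. Our methods do not beat $1/2$ in that case.

## Appendix A: Proofs from Section 2

### A.1 Proof of Claim 2.3

All probabilities here are conditioned on the run. The seed and the coins are independent of the run, so their law is unchanged.

**The play is recorded.** Play $q$ is dropped with probability $\epsilon$. The node $v_q$ does not depend on $h_{i_q}$, since $i_q$ has not been played before. Its tags of any one class have lengths $b,b+1,\dots$. Hence $i_q$ is blocked with probability at most $\sum_{d\ge0}2^{-b-d}=\epsilon$.

**The clock is close to the size of the recorded plays.** Let $r=2^{\ell_q}$, so that $\sum_{p<q}\min(s_p,r)<Kr$ by (6). Let $A$ be the set of recorded plays before $q$. For $p\in A$, write $\rho=\rho_{\ell_p}\le\gamma r$. If $p$ ticks, let $c_p$ be its recorded size plus $(1+4\eta)\rho$. Otherwise let $c_p=0$. In either case $c_p\le s_p+2\rho$.

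Every proper ancestor of $v_q$ was left by a tick or by $\uparrow$. Hence

$$T_{v_q}=\sum_{p\in A}c_p+(1+4\eta)\sum_{\ell\le\ell_q}\rho_\ell+\frac{\rho_{\ell_q}}{\eta^2}\le\sum_{p\in A}c_p+2\eta r,$$

where we used $\gamma\le\eta^3$. We bound $c_p-s_p$ in three ranges.

1. *Suppose $s_p>\rho/\eta$.* Then $c_p-s_p\le2\rho\le2\eta\min(s_p,r)$.

2. *Suppose $s_p\le\eta\rho$.* Then $s_p\le r$, and $c_p$ equals $(1+5\eta)\rho$ with probability $s_p/\rho$ and is zero otherwise. So $c_p-s_p=5\eta s_p+\xi_p$, where the $\xi_p$ are martingale differences with conditional variances at most $4\gamma rs_p$. It follows that $\mathbb E|\sum_p\xi_p|\le2r\sqrt{\gamma K}\le2\eta Kr$.

3. *Suppose $\eta\rho<s_p\le\rho/\eta$.* Then $s_p\le r$ and $c_p-s_p\le(2/\eta)\min(s_p,r)$. For $\gamma=\eta^{2j+1}$, this case means that $s_p/2^{\ell_p}\in(\eta^{2j+2},\eta^{2j}]$. These intervals are disjoint, and $\ell_p$ depends only on the run. Each play therefore falls in this case with probability at most $\eta^2$. The expected total of these upper bounds is at most $2\eta Kr$.

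The first range and the terms $5\eta s_p$ of the second contribute at most $5\eta Kr$ together. Adding all the bounds gives

$$\mathbb E\Big[\Big(T_{v_q}-\sum_{p\in A}s_p\Big)^+\Big]\le11\eta Kr\le\epsilon r.$$

By Markov's inequality, with probability at least $1-\epsilon$,

$$T_{v_q}<\sum_{p\in A}s_p+r. \tag{12}$$

**The dropped plays pay for the error.** If $\ell_q=0$, then $r=1$, and (12) already gives $T_{v_q}<t_q+1$.

Otherwise, let $Z$ be the sum of $\min(s_p,r/2)$ over the dropped plays $p<q$. By the minimality of $\ell_q$, its mean $\mu$ is at least $\epsilon Kr/2$. Its variance is at most $\mu r/2$. Chebyshev's inequality gives

$$\Pr[Z<\mu/2]\le\frac{2r}{\mu}\le\frac4{\epsilon K}=\epsilon .$$

Since $\mu/2\ge r$, we have $\sum_{p\in A}s_p\le t_q-r$ with probability at least $1-\epsilon$. Then (12) gives $T_{v_q}<t_q$.

The four failure probabilities add up to at most $4\epsilon$. ∎

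### A.2 Proof of Claim 2.4

Fix the seed, and put $Q=(K+1)/(\epsilon\eta\gamma)$. Since $\gamma$ comes from a finite set determined by $\epsilon$, the number $Q$ is bounded in terms of $\epsilon$ alone. The labels $\uparrow$ cost at most $2L$ in total. We bound the remaining costs in three parts.

**The number of ticks.** A play of size $s$ at level $\ell$ ticks with probability at most

$$\min\Big(1,\frac{s}{\eta\rho_\ell}\Big)\le\frac{\min(s,2^\ell)}{\eta\gamma2^\ell}. \tag{13}$$

By (7), the expected number of ticks at each level is at most $Q$.

**The recorded sizes.** Let $f_p$ be the number of integers $\kappa\ge\ell_p$ with $2^\kappa\le s_p$. All such $\kappa$ are at most $L$. Since $s_p<2^{\ell_p+f_p}$ and $1/(\eta\gamma)$ is an integer, a tick of play $p$ has

$$\log_2k\le f_p+\log_2\frac1{\eta\gamma}.$$

By (7), each $\kappa$ is counted in at most $K+1$ of the $f_p$. Hence $\sum_pf_p\le(K+1)(L+1)$.

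**The tags.** Let $N_\kappa$ count the plays $p$ such that $\ell_p\le\kappa$ and $i_p$ is heavy at level $\kappa$. A play that leaves a nonempty tag is counted in $N_\kappa$ for every $\kappa$ from $\ell_p$ to $\kappa_{i_p}$. In particular, there are at most $N_\kappa$ tags of class $\kappa$. The total cost of the tags is therefore at most

$$\sum_{\kappa=0}^L\big((b+1)N_\kappa+N_\kappa^2\big).$$

Whether a play is counted in $N_\kappa$ is known before its size is drawn. By (13), the item of a counted play satisfies $\mathbb E[\min(S_i,2^\kappa)]\ge\epsilon\eta\gamma2^\kappa$. Comparing with (7), the expected number of counted plays still to come is at most $Q$ after any history. This gives $\mathbb E[N_\kappa]\le Q$. Applying the same bound after each counted play gives $\mathbb E\binom{N_\kappa}2\le Q^2$, and so $\mathbb E[N_\kappa^2]\le Q+2Q^2$.

Each part of the cost thus has expectation at most $L+1$ times a constant that depends only on $\epsilon$. ∎
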